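# THE FINITE-SAMPLE OVERLAP FRONTIER IN LARGE LANGUAGE MODEL EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An evaluator who knows the entire labeled source law can determine the deployment risk of a language model up to the deployment mass β outside source coverage. We remove this oracle. The evaluator has n labeled prompts and must report an interval that is valid for every source population. For every source population, deployment population, generator, sample size, and confidence level of at least 95%, we determine the smallest expected excess of the interval length over β, up to universal constants. The answer is an explicit formula, attained with a reference population that affects length but never validity. A second interval needs no reference. With three times as many labels, it comes within a polylogarithmic factor of an evaluator who knows the source probabilities up to relabeling. For uniform deployment on M prompts, this interval attains the exact optimal limiting width, which falls in steps at sample sizes M^{1/2}, M^{3/4}, M^{5/6}, and so on. The oracle frontier is the limit of these steps. All lower bounds hold with unlimited responses per prompt.

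## 1 INTRODUCTION

An accuracy claim rests on a finite answer key. Suppose a model will be deployed on a million equally likely questions, and an evaluator holds ten thousand labeled questions drawn from a benchmark. If the benchmark samples the deployment questions uniformly, the observed error rate is an excellent estimate. If it silently excludes half of them, the model may be wrong on that entire half. Almost every question is unlabeled in both cases. The evaluator must therefore use the sample to certify coverage as well as to measure error.

Anonymous (2026) settled the population version of this problem. Their main result, the exact overlap frontier (their Theorem 3), assumes that the complete labeled source law is known. It states that the worst-case ambiguity in deployment risk equals the probability β of deployment prompts outside source coverage. Their finite-sample intervals need further premises, such as a known density ratio or an external bound on agreement bias. This leaves open what a finite labeled sample supports by itself.

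The difficulty is that a sample cannot tell whether an individual absent prompt is rare or impossible. The evidence is collective. If a benchmark excludes many questions, its probability is concentrated on the others, and those questions recur more often. Repeated *prompts* can thus certify coverage, whereas repeated *responses* cannot. We measure exactly how much they certify. Our contributions are as follows.

1. **An explicit formula gives the frontier at every sample size (Section 3).** Theorem 3 determines the optimal excess over β for each instance, with universal constants and sharp dependence on the confidence level. It needs no overlap, density-ratio, or agreement-bias condition.
2. **One interval adapts to every source population (Section 4).** Theorem 4 removes the reference population and competes with an evaluator who knows the source probabilities up to relabeling.
3. **Prompt collisions determine exact limiting widths (Section 5).** Theorem 5 identifies the optimal width, including its constant, as a Christoffel function. In one example with β = 0, it takes the successive values 1, 1/4, 1/9, and so on.
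4. **One response per deployment prompt suffices (Section 6).** Corollary 6 replaces the deployment law and the generator by samples.

## 2 PROBLEM SETTING AND OBSERVABLE INFORMATION

Prompts are finite token strings, so we take the prompt space $\mathcal X$ to be countable. Appendix B treats standard Borel spaces. The source and deployment laws are $P$ and $Q$. Write $p_x=P(\{x\})$ and $\mathcal X_P=\{x:p_x>0\}$.

The generator returns $A\sim G(\cdot\mid x)$, which is scored against a truth $y$ by $s_x(A,y)\in[0,1]$. The loss is $r(x,y)=1-\mathbb E[s_x(A,y)\mid x]$. A truth assignment $y^\star$ has deployment risk $R_Q=\mathbb E_Q\,r(X,y^\star(X))$.

Each prompt has a set of admissible truths, and truths at different prompts are unrelated. Let $\underline r(x)$ and $\overline r(x)$ be the least and greatest admissible losses. We assume that both are attained, as they are with finitely many semantic answers. Then

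$$R_Q=\mathbb E_Q\underline r+\sum_x q_xz_x,\qquad q_x=Q(\{x\})\,[\overline r(x)-\underline r(x)],\qquad \beta=\sum_{x:\,p_x=0}q_x, \tag{1}$$

where $z_x\in[0,1]$ is the rescaled loss at $x$. A deterministic binary generator with exact matching gives $q_x=Q(\{x\})$. This is the worst case of Anonymous (2026), and β is then their frontier. The weights $q_x$ let us treat every generator separately.

The evaluator knows $Q$, $G$, and the score, none of which requires labels. The evaluator also observes $n$ iid prompts from $P$ with their truths, and so learns $z_x$ on those prompts. Throughout, $0<\delta\le1/20$ and $L=\log(1/\delta)$. The letters $c,C$ denote positive universal constants.

**Definition 1 (Honest interval).** The class $\mathcal H_n$ consists of the possibly randomized intervals $I$, computed from $n$ labeled prompts, with $\mathbb P(R_Q\in I)\ge1-\delta$ for every source law and every admissible truth assignment. The length of $I$ is $|I|$, and the empty interval has length zero.

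Honesty transfers the oracle lower bound to samples. The next lemma is a weighted form of Proposition 14 of Anonymous (2026).

**Lemma 2 (Length bounds uncovered mass).** *Let $I\in\mathcal H_n$, and let $B$ be its length when every truth has least loss. For every source law $P$, $\mathbb P_P(B\ge\beta)\ge1-2\delta$.*

## 3 THE SHARP FRONTIER FROM FINITELY MANY LABELS

Lemma 2 makes β unavoidable. The remaining cost of a finite sample is

$$\mathcal E_n(P)=\inf_{I\in\mathcal H_n}\ \sup_{y^\star}\ \mathbb E_P\,(|I|-\beta)_+ .$$

An interval in this infimum may be tuned to $P$, but it must remain valid if the source law is anything else. In practice, $P$ is a claimed description of the benchmark that the evaluator uses without trusting it.

For $x\in\mathcal X_P$, let $\lambda_x=np_x$ be its expected count and let $\pi_x=(1-p_x)^n$ be its probability of remaining unlabeled. Define

$$\rho_n=\inf_{S\subseteq\mathcal X_P}\Psi(S),\qquad \Psi(S)=\sum_{x\in\mathcal X_P\setminus S}q_x\pi_x+\Bigg(L\sum_{x\in S}q_x^2\,\pi_x\Big(1+\frac1{\lambda_x^2}\Big)\Bigg)^{1/2}. \tag{2}$$

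Unlabeled prompts outside $S$ are left unresolved and cost their full weight. Prompts in $S$ are certified together and cost a standard deviation.

**Theorem 3 (Finite-sample overlap frontier).** *For every $P$, $Q$, generator, score, $n\ge1$, and $\delta\le1/20$,*

$$c\,\rho_n\le\mathcal E_n(P)\le C\,\rho_n .$$

Taking $S=\emptyset$ gives $\rho_n\le\sum_{\mathcal X_P}q_x\pi_x$, which tends to zero. The oracle frontier β is therefore the large-sample limit, and (2) is the sharp rate of approach for each instance.

For example, let $P=Q$ be uniform on $M\ge2$ prompts, with $q_x=1/M$ and $n\le M$. Then $\Psi$ is concave in $|S|$, and

$$\mathcal E_n(P)\asymp\min\Big\{1,\frac{\sqrt{M\log(1/\delta)}}{n}\Big\}.$$

The oracle frontier here is zero. At fixed δ, trusting the source law gives length of order $n^{-1/2}$, while leaving all unlabeled prompts unresolved gives constant length. Honest intervals become informative when $n$ passes $\sqrt M$, at which point only a vanishing fraction of prompts is labeled.

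The upper bound corrects for unlabeled prompts using those seen once or twice. If the true expected count of $x$ is $u$, the bias of the correction is a nonnegative multiple of $e^{-u}(1-u/\lambda_x)^2$. This square has a known sign under every source law, and it vanishes at the reference.

The lower bound removes a random set of prompts from the source and raises the frequencies of rare surviving prompts to compensate. For rare prompts, this changes the count distribution only at second order, which produces the factor $\lambda_x^{-2}$. Appendices A.2 and A.3 give the proofs.

## 4 ONE INTERVAL FOR ALL SOURCE POPULATIONS

Section 3 used a reference law. We now construct an interval without one. Let $n\ge2$ and $\ell=\log(n/\delta)$. Group prompts of comparable weight into cells

$$\mathcal C_j=\{x:\ q_x>n^{-3},\ 2^{-j-1}<q_x\le2^{-j}\},\qquad j\ge0 .$$

Let $\mathcal O(P)$ contain the laws obtained by permuting source probabilities within cells. Our benchmark is

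$$W_n(P)=\inf_{I\in\mathcal H_n}\ \sup_{P'\in\mathcal O(P)}\ \sup_{y^\star}\ \mathbb E_{P'}|I| .$$

It describes an honest evaluator who is told the source probabilities in each cell, but not which prompt has which probability. Section 5 shows that no single interval can compete with the stronger benchmark of Section 3.

For a finitely supported nonnegative measure ξ on $[0,\infty)$, and for nonnegative sequences $f,g$, put

$$f_\xi(k)=\int e^{-u}\frac{u^k}{k!}\,\xi(du),\qquad d(f,g)^2=\sum_{k\ge0}\big(\sqrt{f(k)}-\sqrt{g(k)}\big)^2,\qquad \Gamma=700\,\ell^2 .$$

Draw independent Poisson sizes with means $n$ and $2n$, conditioned to have sum at most $3n$. Use them to take a screening sample and a main sample from $3n$ labeled prompts. In each nonempty cell, with largest weight $\bar q$, proceed as follows.

1. Let $\mathcal A$ contain the prompts of the cell that are absent from the screening sample. Let $N_x$ be their counts in the main sample.
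2. Put $y_x=q_xz_x/\bar q$ and $F^y(k)=\sum_{x\in\mathcal A}y_x\mathbf 1\{N_x=k\}$. Define $F^{1-y}$ and $F^1$ with weights $1-y_x$ and $1$. Only the division of $F^1(0)$ into $F^y(0)$ and $F^{1-y}(0)$ is unobserved.
3. Accept $u\in[0,F^1(0)]$ if each of the sequences
$$(u,F^y(1),F^y(2),\dots),\qquad (F^1(0)-u,F^{1-y}(1),F^{1-y}(2),\dots)$$
is within distance $\sqrt\Gamma$ of some Poisson mixture $f_\xi$.
4. For the unlabeled contribution of the cell, report $\bar q$ times the closed convex hull of the accepted values.

Add these intervals, the known terms of (1), and $[0,q_x]$ for every unlabeled prompt outside the cells. Intersecting with $[0,1]$ gives $\widehat I$.

**Theorem 4 (Reference-free interval).** *The interval $\widehat I$ belongs to $\mathcal H_{3n}$. For every source law $P$ and every truth assignment,*

$$\mathbb E_P|\widehat I|\le C\log^3(n/\delta)\,\big(W_n(P)+n^{-1}\big).$$

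If two distant values are accepted, their fitted mixtures can be combined into one that explains the observed counts while leaving many prompts uncovered. The main step converts this fitted mixture into a lower bound for every competitor. Its divergence from a randomly relabeled $P$ is polylogarithmic, which is too large for a direct testing argument. Appendix Lemma 8 reduces the statistical distance to a small constant while retaining an inverse-polylogarithmic fraction of the uncovered mass. Appendix A.5 completes the proof.

## 5 EXACT WIDTHS FROM PROMPT COLLISIONS

Theorem 4 allows logarithmic factors. For uniform deployment with sparse labels, these factors disappear and the frontier has an exact value.

Let $q_x=1/M$ on $M$ prompts, and let $\nu_M$ be the empirical law of their relative source frequencies $Mp_x$. Thus $\beta=\nu_M(\{0\})$. For a compactly supported law ν on $[0,\infty)$, its Christoffel function at zero is

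$$\beta_k(\nu)=\min\Big\{\int\phi^2\,d\nu:\ \phi\text{ a polynomial of degree at most }k,\ \phi(0)=1\Big\}. \tag{3}$$

**Theorem 5 (Exact staircase).** *Fix δ and let $M\to\infty$. Suppose the laws $\nu_M$ have uniformly bounded supports, converge weakly to ν, and satisfy $\nu_M(\{0\})\to\nu(\{0\})$. Let $n=M^{\alpha+o(1)}$, where $0<\alpha<1$ and*

$$2k<\frac1{1-\alpha}<2k+2$$

*for an integer $k\ge0$. Then the following hold for every $\varepsilon>0$.*

*(a) Uniformly over truths and $P'\in\mathcal O(P)$, $\ \mathbb P_{P'}\big(|\widehat I|\le\beta_k(\nu)+\varepsilon\big)\to1$.*

*(b) For every sequence $I\in\mathcal H_n$, there are a relabeling $P'$ of $P$ on the $M$ prompts and a truth assignment with $\mathbb P_{P'}\big(|I|\ge\beta_k(\nu)-\varepsilon\big)\ge1-2\delta-o(1)$.*

Replacing $n$ by $3n$ does not change α, so the two parts also match at equal sample sizes.

We have $\beta_0=1$. If ν is supported in $[0,b]$ with $b>0$, the choice $\phi(u)=(1-u/b)^k$ shows that $\beta_k(\nu)$ decreases to the oracle value $\nu(\{0\})$. It equals that value exactly when ν has at most $k$ positive support points. With infinitely many, the oracle frontier is out of reach for every $\alpha<1$.

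For a concrete case, give the $i$th prompt source probability $(2i-1)/M^2$. Every prompt is covered, so $\beta=0$. The limit ν is uniform on $[0,2]$, and expansion in Legendre polynomials gives $\beta_k=1/\sum_{j\le k}(2j+1)=(k+1)^{-2}$.

| Exponent α | $(0,\frac12)$ | $(\frac12,\frac34)$ | $(\frac34,\frac56)$ | $(\frac56,\frac78)$ |
|---|---|---|---|---|
| Optimal limiting width | $1$ | $1/4$ | $1/9$ | $1/16$ |

In this example $\rho_n\to0$ whenever $\alpha>1/2$, as one sees by taking $S=\{x:Mp_x>\eta\}$ with η small. Hence the reference law cannot be removed from Theorem 3.

The steps have a simple origin. Prompts seen $i$ times reveal the $i$th moment of ν once $M(n/M)^i$ is large. The first $2k$ moments bound the mass at zero by $\beta_k$, and one further odd moment does not improve the bound. Appendix A.6 proves both directions.

## 6 FINITE DEPLOYMENT SAMPLES AND REPEATED RESPONSES

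The lower bounds give the evaluator the full response law, so they hold for any number of responses per prompt. The upper bounds need much less. Suppose $Q$ and $G$ are unknown, and we observe $n_Q$ iid deployment prompts with one response each, independently of the source sample.

**Corollary 6 (Intervals from samples alone).** *Run either construction with the empirical deployment frequencies as weights and the empirical losses as the values $z_x$. Extend each endpoint by $\sqrt{\log(2/\delta)/(2n_Q)}$. The result covers $R_Q$ with probability at least $1-2\delta$ for all populations, generators, and truths. At its reference law, the interval from Theorem 3 has expected length at most*

$$\beta+C\rho_{n,n_Q}+C\sqrt{L/n_Q}.$$

*Here $q_x=Q(\{x\})$, and $\rho_{n,n_Q}$ is (2) with $q_x^2$ replaced by $q_x^2+q_x/n_Q$.*

When $n_Qq_x\ge1$ on the deployment support, $\rho_{n,n_Q}\le\sqrt2\,\rho_n$. One response per prompt then attains the worst-case frontier, up to ordinary deployment sampling error.

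## 7 RELATED WORK

**Identification from model responses.** Anonymous (2026) introduced the setting and proved the oracle frontier. Chen et al. (2026) study partial identification of a latent prevalence from model responses. Nowak (2025) studies the division of a sampling budget between prompts and responses. Our question concerns the coverage of the labeled source itself.

**Inference without overlap.** The closest construction is due to Lee & Weidner (2021). Their treatment-effect bounds pool observations that share a covariate value. The bounds are valid for any reference propensity and have a squared bias factor that vanishes when the reference is correct. Our correction is a Poisson version of this idea. They prove optimality within their class of bounds and leave the formal study of data-driven references open. Theorems 3 to 5 compare against all honest intervals.

Optimizing over a subset as in (2) also appears in the analysis of off-policy evaluation with a known sampling law by Ma et al. (2022). Lee & Barber (2021) find a square-root threshold in distribution-free regression. Requiring global validity while measuring performance locally follows Cai & Low (2004), and it parallels instance-optimal testing (Valiant & Valiant, 2017).

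**Unseen species and moment bounds.** Corrections from singletons and doubletons go back to Chao (1984). The moment hierarchy behind (3) appears in Harris (1959) and in the Hankel bounds of Mao & Lindsay (2007). The latter also invert a neighborhood of the empirical count distribution, following Donoho (1988), as we do in Section 4. Moment matching for collision lower bounds is due to Raskhodnikova et al. (2009). Theorem 5 determines which level of the hierarchy a given number of labels supports, and shows that this level is the exact width for deployment risk.

**Competition up to relabeling.** Our benchmark follows Orlitsky & Suresh (2015). Han & Niles-Weed (2024) compare permutation mixtures with product mixtures, and Lemma 7 is an elementary bound of that kind. Han et al. (2025) use interpolation by Poisson thinning to compare estimation oracles. Lemma 8 combines this idea with the entropy derivative of Atar & Weissman (2012) and a resampling step, in order to construct alternatives for confidence intervals.

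## 8 CONCLUSION

With finitely many labels, the overlap frontier includes deployment mass whose coverage the sample cannot certify. We determined this additional mass for every instance, constructed an interval that needs no source model, and found its exact limiting width under uniform deployment.

Several questions remain. We do not know whether Theorem 4 needs its logarithmic factors or its factor three in sample size. Theorem 5 excludes the transition exponents, and we do not claim optimal dependence on $n_Q$ in Corollary 6. Structure that links the truths of different prompts could give shorter intervals, but it would be an additional premise.

## AI USE STATEMENT

An AI system developed the results and wrote this paper.

## REPRODUCIBILITY STATEMENT

All results are analytic and are proved in the appendices. No experiments or machine verification were performed.

## A COMPLETE PROOFS

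### A.1 UNCOVERED MASS AND POISSON SAMPLING

*Proof of Lemma 2.* Switch to truths of greatest loss on $\{x:p_x=0\}$. The data law is unchanged, and the risk increases by β. By a union bound, the interval contains both risks with probability at least $1-2\delta$. □

A Poisson sample with summable intensities $(U_x)$ has independent counts $N_x\sim\mathrm{Poi}(U_x)$, and its points are listed in random order. Given its size, its points are iid from the normalized intensities. Recall that an integer $n$ is a median of $\mathrm{Poi}(n)$.

For upper bounds, a Poisson sample of mean size $n$, conditioned on having at most $n$ points, can be simulated from $n$ iid prompts. This conditioning at most doubles the expectation of any nonnegative variable. We may therefore analyze unconditioned Poisson samples, at the cost of a factor two in failure probability and expected length.

For lower bounds, fix $I\in\mathcal H_n$. Let $B^*$ be the length $B$ of Lemma 2 computed from the first $n$ points of a Poisson sample, with $B^*=\infty$ if there are fewer than $n$. For any random intensities $U$, conditioning on $U$ and the sample size gives

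$$\mathbb P\Big(B^*<\sum_{x:\,U_x=0}q_x\Big)\le2\delta . \tag{4}$$

If the intensities are $sP'$ for a probability law $P'$, then

$$\mathbb P(B^*<b)=\mathbb P(\mathrm{Poi}(s)\ge n)\ \mathbb P_{P'}(B<b). \tag{5}$$

The first factor is at least $1/2$ when $s\ge n$.

### A.2 THE UPPER BOUND IN THEOREM 3

Write $\rho=\rho_n$ and $v_x=Lq_x(1+\lambda_x^{-2})$. The square root in (2) is then $(\sum_Sq_x\pi_xv_x)^{1/2}$. If $\rho=0$, then $q_x\pi_x=0$ throughout $\mathcal X_P$, and leaving all unlabeled prompts unresolved gives zero excess. Assume $\rho>0$.

**Choice of the set.** By monotone convergence, some finite $S_0$ has $\Psi(S_0)\le2\rho$. Put

$$S=\{x\in S_0:\ v_x\le\rho,\ p_x\le1/(2\sqrt n)\}.$$

The prompts removed by the first condition satisfy $\sum q_x\pi_x\le\rho^{-1}\sum_{S_0}q_x\pi_xv_x\le4\rho$. Those removed by the second satisfy $\sum\pi_x\le2\sqrt n\,e^{-\sqrt n/2}\le2$, so Cauchy–Schwarz gives $\sum q_x\pi_x\le3\rho$ for them. Also $\log(1-p)\ge-p-p^2$ for $p\le1/2$. Therefore

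$$\sum_{\mathcal X_P\setminus S}q_x\pi_x\le9\rho,\qquad e^{-\lambda_x}\le2\pi_x\quad(x\in S). \tag{6}$$

Outside $S$, use all $n$ labels and assign $[0,q_x]$ to each unlabeled prompt. This part always covers its target. Under $P$, its length is β plus a nonnegative variable of mean at most $9\rho$.

**The correction.** On $S$, use a Poisson sample of mean size $n$. Define

$$g_x(0)=1,\qquad g_x(1)=-2/\lambda_x,\qquad g_x(2)=2/\lambda_x^2,\qquad g_x(k)=0\quad(k\ge3).$$

For every $u\ge0$,

$$\mathbb E\,g_x(\mathrm{Poi}(u))=e^{-u}(1-u/\lambda_x)^2\ge0 . \tag{7}$$

Moreover $|q_xg_x|\le2v_x/L\le\tau:=2\rho/L$. Put

$$T(z)=\sum_Sq_xz_xg_x(N_x),\qquad O=\sum_Sq_xz_x[1-g_x(N_x)],\qquad V=\sum_Sq_x^2g_x(N_x)^2 .$$

The quantities $O$, $V$, and $T(1)$ are observable, and $\sum_Sq_xz_x=O+T(z)$. With $t=\log(6/\delta)\le2L$, report

$$[\,O-\Delta,\ O+T(1)+\Delta\,],\qquad \Delta=\sqrt{2tV}+4\tau t . \tag{8}$$

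**Validity.** Let the actual source law be arbitrary, and put $\sigma^2=\mathbb EV$. By (7), $T(z)$ and $T(1-z)$ have nonnegative means. Their variances are at most $\sigma^2$, and their centered summands are bounded by $2\tau$. By Bernstein's inequality, each is at least $-\sigma\sqrt{2t}-2\tau t$, except with probability $e^{-t}$.

A sum of independent nonnegative variables $Y_i$ falls more than $(2t\sum\mathbb EY_i^2)^{1/2}$ below its mean with probability at most $e^{-t}$ (Maurer, 2003). Thus, outside a third event of that probability, $V\ge\sigma^2-\tau\sigma\sqrt{2t}$. This implies $\sigma\le\sqrt V+\tau\sqrt{2t}$.

With probability at least $1-\delta/2$, both $T(z)$ and $T(1)-T(z)$ are therefore at least $-\Delta$, and (8) covers.

**Length.** Under $P$, (7) gives $\mathbb ET(1)=0$. By (6),

$$L\sigma^2=L\sum_Sq_x^2e^{-\lambda_x}\Big(1+\frac4{\lambda_x}+\frac2{\lambda_x^2}\Big)\le8\sum_Sq_x\pi_xv_x\le32\rho^2 .$$

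The expected length of (8) is at most $\sigma+2\sigma\sqrt{2t}+8\tau t\le C\rho$. Apply the conditioning of Appendix A.1, then add the part outside $S$ and the constant $\mathbb E_Q\underline r$. □

### A.3 THE LOWER BOUND IN THEOREM 3

Assume $\rho>0$ and fix $I\in\mathcal H_n$. For $x\in\mathcal X_P$, put $\omega_x=q_x\pi_x\min\{1,v_x/\rho\}$, and let $\Omega=\sum\omega_x$. The choice $S=\{x:v_x\le\rho\}$ gives $\rho\le\Omega+\sqrt{\rho\Omega}$, so $\Omega\ge\rho/3$.

Set $\kappa=10^{-3}$. Let $\mathcal A$ be the finite set of prompts with $\omega_x>0$ and $q_x>\kappa^2\rho$.

**Case 1: $\sum_{\mathcal A}\omega_x\ge\rho/6$.** Given that $x\in\mathcal A$ is unlabeled, the sample is iid from $P(\cdot\mid X\ne x)$. That law has uncovered mass $\beta+q_x$. Lemma 2 gives

$$\mathbb P(x\text{ unlabeled},\ B\ge\beta+q_x)\ge0.9\,\pi_x .$$

Mark each prompt of $\mathcal A$ independently with probability $\theta=\min\{1,(2\sum_{\mathcal A}\pi_x)^{-1}\}$. Let $Y_x$ indicate that $x$ is marked and unlabeled. Then

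$$(B-\beta)_+\ge\sum_{x\in\mathcal A}q_xY_x\Big(\mathbf 1\{B\ge\beta+q_x\}-\sum_{x'\ne x}Y_{x'}\Big).$$

Indeed, this is immediate if at most one $Y_x$ equals one, and otherwise the right side is nonpositive. Since $(1-p_x-p_{x'})^n\le\pi_x\pi_{x'}$, taking expectations gives

$$\mathbb E(B-\beta)_+\ge0.4\,\theta\sum_{\mathcal A}q_x\pi_x\ge0.4\min\{\rho/6,\ \kappa^2\rho/2\}.$$

**Case 2: $\sum_{\mathcal A}\omega_x<\rho/6$.** There is a finite set $\mathcal B$ on which $\omega_x>0$ and $q_x\le\kappa^2\rho$, with $\Omega_{\mathcal B}:=\sum_{\mathcal B}\omega_x\ge\rho/6$. Define $\epsilon_x=\kappa\rho\,\omega_x/(q_x\Omega_{\mathcal B})$ on $\mathcal B$. Then

$$\sum_{\mathcal B}q_x\epsilon_x=\kappa\rho,\qquad \epsilon_x\le6\kappa\,\pi_x\min\{1,v_x/\rho\}. \tag{9}$$

Choose independent intensities on $\mathcal B$, setting $U_x=0$ with probability $\epsilon_x$. Otherwise set $U_x=\lambda_x$ if $\lambda_x\ge1$, and $U_x=\lambda_x/(1-\epsilon_x)$ if $\lambda_x<1$. Outside $\mathcal B$, keep $U_x=np_x$. Let $f_x=\mathrm{Poi}(\lambda_x)$, and let $f'_x$ be the law of $\mathrm{Poi}(U_x)$.

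If $\lambda_x\ge1$, then $\chi^2(f_x'\|f_x)=\epsilon_x^2(e^{\lambda_x}-1)\le\epsilon_x^2/\pi_x$.

If $\lambda_x<1$, let $U_x'$ be an independent copy of $U_x$ and put $Z=(U_x-\lambda_x)(U'_x-\lambda_x)/\lambda_x$. Summing the Poisson series gives $\chi^2(f_x'\|f_x)=\mathbb Ee^Z-1$. As $\mathbb EZ=0$ and $|Z|\le1$, this is at most $\mathbb EZ^2\le4\lambda_x^2\epsilon_x^2$.

In both cases, $\chi^2(f_x'\|f_x)\le8\epsilon_x^2/[\pi_x(1+\lambda_x^{-2})]$. Since $\epsilon_x\le0.006$, we also have $f_x'\ge f_x/2$ pointwise. Together with (9), these bounds give

$$\sum_{\mathcal B}\chi^2(f_x\|f_x')\le16L\sum_{\mathcal B}\frac{\epsilon_x^2q_x}{\pi_xv_x}\le96\kappa^2L . \tag{10}$$

Let $\mathbb P_1$ be the joint law of $U$ and its Poisson sample. Under $\mathbb P_0$, draw the sample with intensities $nP$, and then draw $U$ from its $\mathbb P_1$-posterior given the counts. The likelihood ratio $d\mathbb P_0/d\mathbb P_1$ is $\prod_{\mathcal B}f_x(N_x)/f_x'(N_x)$. By (10), its second moment under $\mathbb P_1$ is at most $\delta^{-96\kappa^2}$.

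Put $H=\sum_{\mathcal B}q_x\mathbf 1\{U_x=0\}$. Cauchy–Schwarz and (4) give

$$\mathbb P_0(B^*<\beta+H)\le\big(2\delta^{1-96\kappa^2}\big)^{1/2}\le0.32 .$$

Under $\mathbb P_0$, the events $\{U_x=0\}$ are independent, with probabilities $\epsilon_xf_x(0)/f_x'(0)$. These are at least $\epsilon_x/2$, because $f'_x(0)\le\epsilon_x+e^{-\lambda_x}\le2e^{-\lambda_x}$. Hence $\mathbb E_0H\ge\kappa\rho/2$ and $\mathrm{Var}_0H\le\kappa^2\rho\,\mathbb E_0H$. Chebyshev's inequality gives $\mathbb P_0(H<\kappa\rho/4)\le8\kappa$.

By (5), $\mathbb P_P(B<\beta+\kappa\rho/4)\le2(0.32+0.008)<2/3$. Thus $\mathbb E_P(B-\beta)_+\ge\kappa\rho/12$. □

### A.4 TWO LEMMAS ON POISSON MIXTURES

**Lemma 7 (Random relabeling).** *Let ν be the empirical law of $a$ intensities in $[0,\Lambda]$. Permute them uniformly, and let μ be the law of the resulting vector of Poisson counts. Then $\mathrm{KL}(\mu\|f_\nu^{\otimes a})\le\Lambda(1+\log a)$.*

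*Proof.* Write $\mathrm{Poi}_u(k)$ for the Poisson mass function. Then

$$\chi:=\int\chi^2(\mathrm{Poi}_u\|f_\nu)\,\nu(du)\le\sum_{k\ge0}\max_{u\le\Lambda}\mathrm{Poi}_u(k)-1\le\sum_{k\ge1}\mathbb P(\mathrm{Poi}(\Lambda)\ge k)=\Lambda .$$

Given the first $i-1$ intensities and counts, the $i$th count has law $\bar f_i$, the average of the $a-i+1$ unused Poisson laws. The chain rule and convexity bound the divergence by $\sum_i\mathbb E\,\chi^2(\bar f_i\|f_\nu)$. The variance bound for sampling without replacement makes the $i$th term at most $\chi/(a-i+1)$. Sum over $i$. □

Write $f_{\xi,t}$ for the mixture $f_\xi$ with all intensities multiplied by $t$.

**Lemma 8 (Partial resampling).** *Let $(u_x)_{x\in\mathcal A}$ be a random vector of nonnegative intensities with finitely many coordinates and finitely many possible values. Let $\mu_t$ be the law of Poisson counts with intensities $tu_x$. Let $\nu'\ne\delta_0$ be a finitely supported law on $[0,\infty)$, put $\eta_t=f_{\nu',t}^{\otimes\mathcal A}$, and fix $\epsilon\in[0,1]$.*

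*Modify each coordinate independently with probability ε as follows. Draw an auxiliary count from $\mathrm{Poi}(tu_x)$. Replace $u_x$ by a draw from the posterior of $U\sim\nu'$ given that $\mathrm{Poi}(tU)$ equals this count. Let $\widetilde\mu_t$ be the law of fresh Poisson counts with $t$ times the modified intensities. Then, for some $t\in[1/2,1]$,*

$$\mathrm{TV}(\mu_t,\widetilde\mu_t)\le2\sqrt{\epsilon\,\mathrm{KL}(\mu_1\|\eta_1)} .$$

*Proof.* Put $h=\mu_t/\eta_t$ and $D(t)=\mathrm{KL}(\mu_t\|\eta_t)$. With $e_x$ a coordinate vector, differentiating the Poisson mass function gives

$$t\,\partial_t\mu_t(k)=\sum_x\big[k_x\mu_t(k)-(k_x+1)\mu_t(k+e_x)\big],$$

and the same identity holds for $\eta_t$. The support of $\mu_t$ does not depend on $t$. Because the mixtures are finite, $|\log h(k)|=O(1+\sum_xk_x)$ on this support, uniformly for $t\in[1/2,1]$. Poisson tails therefore justify termwise differentiation and summation by parts, which give

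$$tD'(t)=\sum_x\mathbb E_{\eta_t}\big[N_x\,\psi\big(h(N),h(N-e_x)\big)\big],\qquad \psi(a,b)=a\log\frac ab-a+b .$$

Here $\psi(0,b)=b$, and terms with $N_x=0$ vanish. Since $\psi(a,b)\ge(\sqrt a-\sqrt b)^2$,

$$tD'(t)\ge\mathcal D_t:=\sum_x\mathbb E_{\eta_t}\Big[N_x\big(\sqrt{h(N)}-\sqrt{h(N-e_x)}\big)^2\Big].$$

Integrating against $dt/t$ over $[1/2,1]$ shows that some $t$ has $\mathcal D_t\le2D(1)$. Fix this $t$.

Let $\mathsf T_x$ be the Markov operator that draws $U$ from its posterior given the $x$th count and then redraws that count from $\mathrm{Poi}(tU)$. The operators $\mathsf T_x$ commute and are self-adjoint on $L^2(\eta_t)$. They satisfy

$$\langle g,(\mathrm{Id}-\mathsf T_x)g\rangle=\mathbb E\,\mathrm{Var}\big(g(N)\mid U,(N_{x'})_{x'\ne x}\big),$$

so $0\le\mathsf T_x\le\mathrm{Id}$. For a Poisson variable $N$, the Poincaré inequality states that $\mathrm{Var}\,g(N)\le\mathbb E[N(g(N)-g(N-1))^2]$ (Klaassen, 1985). Applied conditionally, it gives

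$$\sum_x\langle\sqrt h,(\mathrm{Id}-\mathsf T_x)\sqrt h\rangle\le\mathcal D_t .$$

Put $\mathsf R=\prod_x[\mathrm{Id}-\epsilon(\mathrm{Id}-\mathsf T_x)]$. Applying this kernel to $\mu_t$ produces $\widetilde\mu_t$, whose density with respect to $\eta_t$ is $\mathsf Rh$ by self-adjointness. The factors of $\mathsf R$ are commuting positive contractions, so $\mathsf R\ge\mathrm{Id}-\epsilon\sum_x(\mathrm{Id}-\mathsf T_x)$. Jensen's inequality now bounds the Hellinger affinity:

$$\langle\sqrt h,\sqrt{\mathsf Rh}\rangle\ge\langle\sqrt h,\mathsf R\sqrt h\rangle\ge1-\epsilon\mathcal D_t .$$

Consequently $\mathrm{TV}(\mu_t,\widetilde\mu_t)\le\sqrt{2\epsilon\mathcal D_t}\le2\sqrt{\epsilon D(1)}$. □

### A.5 THE REFERENCE-FREE INTERVAL

*Proof of Theorem 4.* We work with unconditioned Poisson samples, as Appendix A.1 permits. There are at most $5\ell$ nonempty cells, containing at most $n^3$ prompts in total, and $\ell\ge\log40$.

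**Step 1: coverage.** Except with probability $n^3e^{-10\ell}$, every prompt in a cell that survives screening has $np_x\le10\ell$. Condition on such a screening sample. In Steps 1 to 3, expected profiles are conditional on it.

A surviving prompt has main count above $60\ell$ with probability at most $e^{20\ell(e-1)-60\ell}\le e^{-25\ell}$. Hence no surviving prompt has such a count, except with probability $e^{-22\ell}$. Each expected profile has mass at most one above $60\ell$.

For a sum $F$ of independent variables in $[0,1]$, the Chernoff bound and the inequality $\psi(a,b)\ge(\sqrt a-\sqrt b)^2$ give

$$\mathbb P\big((\sqrt F-\sqrt{\mathbb EF})^2>10\ell\big)\le2e^{-10\ell}.$$

Apply this to the entries $k\le60\ell$ of the three profiles in each cell. The combined failure probability is at most $e^{-7\ell}+e^{-22\ell}+1830\,\ell^2e^{-10\ell}\le\delta/(2n)$. On the remaining event $\mathcal G$,

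$$d(F,\mathbb EF)^2\le610\,\ell^2+1\le\Gamma\qquad\text{for }F=F^y,\ F^{1-y},\ F^1 .$$

Each expected profile is a Poisson mixture, so the true value $F^y(0)$ is accepted. This proves honesty.

**Step 2: a wide interval yields a mixture with mass at zero.** Work on $\mathcal G$ in one cell. Let $u<u'$ be accepted, and put $w=u'-u$. Let $\xi_1$ fit the first sequence for $u$, and let $\xi_0$ fit the second sequence for $u'$. These two sequences and $(w,0,0,\dots)$ sum to $F^1$.

Put $\xi=\xi_0+\xi_1+w\delta_0$. Subadditivity of $d^2$ gives $d(f_\xi,F^1)^2\le2\Gamma$. Let $a=|\mathcal A|$, and let ν be the empirical law of $(2np_x)_{x\in\mathcal A}$, so that $\mathbb EF^1=af_\nu$. The triangle inequality gives

$$\xi(\{0\})\ge w,\qquad d(f_\xi,af_\nu)^2\le6\Gamma . \tag{11}$$

**Step 3: this mixture constrains every competitor.** We claim that

$$w\ge10^9\,\Gamma\quad\Longrightarrow\quad \bar q\,w\le C\,\Gamma\,W_n(P). \tag{12}$$

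Let $|\xi|$ be the total mass of ξ. Neither binomial thinning nor summing entries increases $d$. Thus (11) gives $|\xi|\le2a+12\Gamma$ and $f_{\xi,t}(0)\le2af_{\nu,t}(0)+12\Gamma$ for $0<t\le1$. Both left sides are at least $w\ge24\Gamma$, so

$$|\xi|\le4a,\qquad f_{\xi,t}(0)\le4af_{\nu,t}(0). \tag{13}$$

If $\nu=\delta_0$, then $\beta\ge\bar qa/2\ge\bar qw/8$, and Lemma 2 proves (12). Otherwise put $\nu'=(a\nu+\xi)/(a+|\xi|)$. By (13), $f_\nu\le5f_{\nu'}$.

Rescaling $f_\xi$ to mass $a$ moves it by the distance $|\sqrt a-\sqrt{|\xi|}|\le\sqrt{6\Gamma}$. The triangle inequality and convexity of $d^2$ therefore give $a\,d(f_\nu,f_{\nu'})^2\le24\Gamma$. It follows that

$$a\,\mathrm{KL}(f_\nu\|f_{\nu'})\le a\,\chi^2(f_\nu\|f_{\nu'})\le(1+\sqrt5)^2\,24\Gamma\le252\,\Gamma .$$

Let $(u_x)$ be a uniform permutation of $(2np_x)_{x\in\mathcal A}$, and use the notation of Lemma 8. Every marginal of $\mu_1$ is $f_\nu$. Hence Lemma 7 gives

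$$\mathrm{KL}(\mu_1\|\eta_1)=\mathrm{KL}(\mu_1\|f_\nu^{\otimes a})+a\,\mathrm{KL}(f_\nu\|f_{\nu'})\le20\ell(1+3\ell)+252\Gamma\le253\,\Gamma .$$

Apply Lemma 8 with $\epsilon=10^{-6}/\Gamma$. At the resulting $t$, the original and modified count laws are within total variation $0.04$. Give prompts outside $\mathcal A$ intensity $2ntp_x$ in both experiments. The original experiment then has intensities $2ntP'$, where $P'\in\mathcal O(P)$ is random and $2nt\ge n$.

Given the permutation, coordinates are resampled to zero independently. By (13), the expected number of such coordinates is

$$\epsilon\,af_{\nu,t}(0)\,\frac{\nu'(\{0\})}{f_{\nu',t}(0)}\ge\frac{\epsilon\,af_{\nu,t}(0)\,w}{af_{\nu,t}(0)+f_{\xi,t}(0)}\ge\frac{\epsilon w}5\ge200 .$$

By Chebyshev's inequality, the modified source has uncovered mass at least $b=\bar q\epsilon w/20$, except with probability $0.02$. For any $I\in\mathcal H_n$, (4) and (5) now show that the average of $\mathbb P_{P'}(B<b)$ over the permutation is at most $2(0.1+0.02+0.04)<1/2$. Hence $W_n(P)\ge b/2$, which proves (12).

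**Step 4: summation.** Lemma 2 and Theorem 3 give $\beta+\rho_n\le CW_n(P)$. By (12), the length contributed by a cell on $\mathcal G$ is at most

$$C\Gamma W_n(P)+10^9\,\Gamma\,\bar q\,\mathbf 1\{F^1(0)\ge1\}.$$

The indicator has mean at most $\min\{1,\sum_{\mathcal C_j}e^{-3np_x}\}$. Let $m=\sum_{\mathcal C_j\cap\mathcal X_P}\pi_x$. Any set $S$ splits $m$ into a part $m_0$ outside $S$ and a part $m_1$ inside it, and

$$\Psi(S)\ge\tfrac12\bar q\,(m_0+\sqrt{m_1})\ge\tfrac12\bar q\min\{1,m\}.$$

We have $e^{-3np_x}\le\pi_x$ for $0<p_x\le1/2$, and at most one prompt has $p_x>1/2$. Therefore $\bar q\,\mathbb P(F^1(0)\ge1)\le2\beta+2\rho_n+1/n$.

It remains to treat prompts with $q_x\le n^{-3}$. The uncovered ones have total weight at most β. Those with $p_x>n^{-2}$ have total weight at most $1/n$. The rest satisfy $\pi_x\ge1/2$ and $\sum\lambda_x^2\le1$. Using $q_x\le2q_x\pi_x$ outside $S$ and Cauchy–Schwarz inside $S$ bounds their total weight by $2\Psi(S)$ for every $S$, and hence by $2\rho_n$.

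Sum over the at most $5\ell$ cells, and use $|\widehat I|\le1$ outside $\mathcal G$. □

### A.6 THE EXACT STAIRCASE

*Proof of Theorem 5.* Put $\theta=2n/M$. The condition on α means that $M\theta^{2k}$ grows as a positive power of $M$, while $M\theta^{2k+2}\to0$. Implicit constants in this proof may depend on $k$, ν, the support bound, and the number γ fixed below.

(a) The case $k=0$ is trivial. For $k\ge1$ we have $\alpha>1/2$, so the $M$ prompts eventually form one cell with $\bar q=1/M$. Let φ attain (3), and write $\phi(u)^2=\sum_{i\le2k}c_iu^i$. With $g(i)=c_i\,i!\,\theta^{-i}$, every nonnegative measure ξ satisfies

$$\sum_{i\le2k}g(i)f_\xi(i)=\int e^{-u}\phi(u/\theta)^2\,\xi(du)\ge\xi(\{0\}).$$

The same identity gives $\sum_ig(i)\,\mathbb EF^1(i)\le M\int\phi^2d\nu_M$. On $\mathcal G$, the measure ξ in (11) satisfies

$$|f_\xi(i)-\mathbb EF^1(i)|\le2\sqrt{6\Gamma\,\mathbb EF^1(i)}+6\Gamma,\qquad \mathbb EF^1(i)=O(M\theta^i).$$

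Therefore, on $\mathcal G$,

$$|\widehat I|\le\int\phi^2d\nu_M+O\Bigg(\sqrt{\frac\Gamma{M\theta^{2k}}}+\frac\Gamma{M\theta^{2k}}\Bigg)=\beta_k(\nu)+o(1).$$

This bound and the bound on $\mathbb P(\mathcal G^c)$ do not depend on the relabeling or the truths.

(b) If ν has at most $k$ positive support points, then $\beta_k(\nu)=\nu(\{0\})=\lim\beta$, and Lemma 2 applies. Otherwise $\beta_k(\nu)>0$, and we fix $0<\gamma<\beta_k(\nu)$.

Let $\zeta\ne0$ be a polynomial of degree at most $2k+1$ that is nonnegative on $[0,\infty)$. It can be written as $\sum_i\phi_i(u)^2+u\sum_i\widetilde\phi_i(u)^2$, with all $\phi_i,\widetilde\phi_i$ of degree at most $k$ (Pólya & Szegő, 1976, Part VI). Thus $\int\zeta\,d\nu\ge\beta_k(\nu)\zeta(0)$. Also $\int\zeta\,d\nu>0$, because ζ cannot have $k+1$ double zeros. Hence

$$\int\zeta\,d\nu-\gamma\,\zeta(0)>0 .$$

By the supporting hyperplane theorem, the moment vector of $\nu-\gamma\delta_0$ lies in the interior of the convex cone generated by $\{(1,u,\dots,u^{2k+1}):u\ge0\}$. Choose a simplex in this cone with that vector in its interior. Its vertices are generated by finitely many points $u$, and for large $M$ it contains the moment vector of $\nu_M-\gamma\delta_0$.

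Adding back $\gamma\delta_0$ gives laws $\nu_M'$ on a fixed finite set such that $\nu_M'(\{0\})\ge\gamma$ and the moments of $\nu_M'$ and $\nu_M$ agree through order $2k+1$.

Compare three Poisson experiments. In the first, the intensities $2np_x$ are uniformly permuted on the $M$ prompts. In the second and third, they are iid copies of $\theta U$ with $U\sim\nu_M$ and $U\sim\nu_M'$, respectively. All other prompts keep intensity $2np_x$.

By Lemma 7, the divergence between the first two experiments is $O(\theta\log M)=o(1)$. For bounded $u$ and $i\le2k+1$, the function $\mathrm{Poi}_{\theta u}(i)$ equals a polynomial in $u$ of degree at most $2k+1$, up to an error $O(\theta^{2k+2})$. Larger counts have total probability $O(\theta^{2k+2})$. Moment matching thus puts the last two experiments within total variation $O(M\theta^{2k+2})=o(1)$.

In the third experiment, the uncovered mass is at least $\gamma-\varepsilon/2$ with probability tending to one. Apply (4), Pinsker's inequality, and (5) with $s=2n$. The average of $\mathbb P_{P'}(B<\gamma-\varepsilon/2)$ over relabelings is then at most $2\delta+o(1)$. Choosing $\gamma>\beta_k(\nu)-\varepsilon/2$ completes the proof. □

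### A.7 SAMPLED DEPLOYMENT PROMPTS

*Proof of Corollary 6.* Let $\widehat q_x$ be the empirical deployment frequency of $x$, and let $\widehat z_x\in[0,1]$ be the average loss of the responses observed there. A source label at $x$ reveals $\widehat z_x$. The two constructions use only the range of these values and the fact that labels reveal them. Conditionally on the deployment data, they therefore cover $\sum_x\widehat q_x\widehat z_x$ with probability at least $1-\delta$.

This sum is an average of $n_Q$ iid variables in $[0,1]$ with mean $R_Q$. Hoeffding's inequality gives the stated coverage.

For any fixed $S$, Appendix A.2 bounds the conditional expected length before extension by $\sum_{p_x=0}\widehat q_x+C\widehat\Psi(S)$, where $\widehat\Psi$ is (2) with weights $\widehat q$. Take expectations using Jensen's inequality and $\mathbb E\widehat q_x^2\le q_x^2+q_x/n_Q$. Then minimize over $S$. □

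## B FURTHER TECHNICAL DETAILS

On a general prompt space, diffuse source mass produces no repeated prompts. Its coverage cannot be certified at any sample size.

**Proposition 9 (General prompt spaces).** *Let $\mathcal X$ be standard Borel, and suppose the least and greatest losses are attained by measurable truth assignments. Then Lemma 2 and Theorem 3 hold with β replaced by*

$$\beta^\circ(P)=\int_{\{x:\,p_x=0\}}(\overline r-\underline r)\,dQ .$$

*Proof.* The proof of Lemma 2 applies to countably supported source laws. For general $P$, replace its normalized diffuse part by the empirical law of $m$ iid draws from that part, keeping the total diffuse weight. Call the resulting law $P_m$. The draws almost surely avoid the atoms of $Q$, so $\beta^\circ(P_m)=\beta^\circ(P)$.

After averaging over these draws, an $n$-sample from $P_m$ can be coupled with one from $P$ unless some draw is selected twice. That event has probability at most $n^2/m$. Letting $m\to\infty$ extends Lemma 2 to $P$.

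Appendix A.3 then applies with the diffuse part of the Poisson sample left unchanged. In Appendix A.2, the part of the interval outside $S$ has length at most $\beta^\circ(P)$ plus the weight of the unlabeled prompts in $\mathcal X_P\setminus S$. The rest of that proof is the same. □
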